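# Sharp Dimension-Free Convergence of Empirical DPO-Mix-R and DPO-Mix-P\* in Tabular Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note determines how fast empirical DPO-Mix-R and its policy-guided counterpart DPO-Mix-P\* reach their noise floor, and how long they stay there. The setting is a tabular bandit with $A$ actions, rewards in $[0,1]$, initialization at the reference policy and learning rate $1/(\beta^2A)$. For conditionally sub-Gaussian gradient noise of scale $\sigma\le1/4$, every pairwise root-mean-square (RMS) error is at most $2\sigma+O(\sigma^3)$ at every horizon $H>\lceil\log_2\log_2(1/\sigma)\rceil$. Nothing depends on $A$, no stability assumption is made, and the constant $2$ is optimal. For small $\sigma$, we locate the end of the transient within six steps for every reward vector. If the centered noise has only bounded conditional $p$-th moments, $2\le p\le4$, the worst-case mean-square error at these horizons has order $\sigma^2+\sigma^p\sum_{k\le H}k^{2-p}$. Thus a worst-case $O(\sigma)$ RMS guarantee holds at some horizon exactly when $p>2$, and at all later horizons exactly when $p>3$.

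**Summary of the improvement.** For sub-Gaussian noise with $\sigma<1/576$, Shi, Zhou and Du [1] bound the RMS error of both samplers by $14\sigma$ at time $\lfloor\log(1/\sigma)\rfloor$. The note [2] shortens the horizon to $O(\log\log(1/\sigma))$ for DPO-Mix-R. It takes a union bound over pairs, so its admissible noise level depends on $A$. It also uses a fourth-moment stability input, which [1] supplies only for short horizons.

We instead prove an expansion that holds at all times:

$$\delta_{t+1}=\bar\delta_{t+1}+\nu_t+\text{remainder}.$$

Here $\bar\delta_t$ is the error of the noiseless run and $\nu_t$ is the latest noise. If the rewards have range $R$, then

$$(R/2)^{2^{t+3}}\le\|\bar\delta_t\|_\infty\le(R/2)^{2^t},\qquad t\ge1.$$

After the transient, the worst-case mean square of the remainder has order $\sigma^p\sum_{k\le t}k^{2-p}$. The same method shows that uniform sampling at this learning rate can need $\Omega(\log(1/\sigma))$ steps under noise. A lower bound for that case was left open in [1].

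The threshold $p=3$ has a scalar precedent. Pemantle and Rosenthal [3] show that a sequence with negative drift and conditionally $L^p$-bounded increments, $p>2$, has bounded moments of every order below $p-1$. The sum $\sum_k k^{2-p}$ occurs in their proof, and Lemma 9 adapts their example of aligned jumps. The new difficulty here is to control one of $A$ interacting coordinates, uniformly in $A$ and with the correct power of $\sigma$. Time-dependent Lyapunov functions, which we use for this, are a classical tool [4]. Euclidean contraction and drift estimates for the related Elo updates appear in [5].

## 1 Setup and notation

There are $A$ actions, forming a set $\mathcal Y$, with rewards $r(a)\in[0,1]$. Put $r_{ab}:=r(a)-r(b)$ and $R:=\max_{a,b}r_{ab}$. Angle brackets denote uniform averages over $\mathcal Y$, with the averaged index as a subscript when needed. The letters $c,C$ denote positive absolute constants that may change from line to line. They do not depend on $A,r,\beta,p,\sigma$ or time, and we do not optimize them.

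We reserve $\sigma$ for the noise scale and write $s(x):=(1+e^{-x})^{-1}$, so that $1/s'(x)=2+2\cosh x$. For a tabular softmax policy and $i=(a,a')\in I:=\mathcal Y\times\mathcal Y$, the error at time $t$ is

$$\delta_t(i):=r_{aa'}-\beta\log\frac{\pi_{\theta^{(t)}}(a)\,\pi_{\rm ref}(a')}{\pi_{\rm ref}(a)\,\pi_{\theta^{(t)}}(a')}.$$

We start from $\pi_{\theta^{(0)}}=\pi_{\rm ref}$ and update $\theta^{(t+1)}=\theta^{(t)}-\eta G^{(t)}$ with $\eta=1/(\beta^2A)$.

Each sampler of [1] gives a weight $W(d,x)$ to a pair with true reward gap $d$ and implicit reward gap $x=d-\delta$. With $[x]$ the projection of $x$ onto $[-1,1]$, the weights are

$$W(d,x)=\begin{cases}1/s'(d)&\text{for DPO-Mix-R},\\ 1/s'([x])&\text{for DPO-Mix-P}^*,\\ 4&\text{for DPO-Unif}.\end{cases}$$

The projection represents the rejection step of [1, Theorem 6]. We call the first two samplers *mixed*, and the sampler is mixed unless stated otherwise. Set

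$$g(d,x):=W(d,x)\big(s(x)-s(d)\big),\qquad\text{so that}\qquad g(-d,-x)=-g(d,x).$$

Coordinate $a$ of the exact gradient is $\beta\sum_b g(r_{ab},r_{ab}-\delta_t(a,b))$. Write $G_a^{(t)}$ as this quantity plus $\beta A\,\xi_t(a)$, and put $\nu_t(a,a'):=\xi_t(a)-\xi_t(a')$. Then $\delta_0(a,a')=r_{aa'}$ and

$$\delta_{t+1}(a,a')=\delta_t(a,a')+\big\langle g(r_{ab},r_{ab}-\delta_t(a,b))-g(r_{a'b},r_{a'b}-\delta_t(a',b))\big\rangle_b+\nu_t(a,a').\tag{1}$$

Let $\mathcal F_t$ be the history before $G^{(t)}$ is drawn. Let $\bar\delta_t$ solve (1) with no noise, and define

$$D_t:=\max_{i\in I}|\bar\delta_t(i)|,\qquad S_p(t):=\sum_{k=1}^t k^{2-p},\qquad S_p(0):=0.$$

## 2 The exact-gradient trajectory

**Lemma 1 (Slopes of the update).** *Let $|d|\le1$. The function $g(d,\cdot)$ is continuous and piecewise smooth, and*

$$|\partial_xg(d,x)-1|\le0.6\,|x-d|.\tag{2}$$

*If $|\bar x-d|\le1/5$ and $u\ne0$, the slope $w:=(g(d,\bar x)-g(d,\bar x-u))/u$ satisfies*

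$$\frac1{6(1+|u|)}\le w\le\frac74,\qquad w|u|\le11.\tag{3}$$

*Proof.* We use $4\le W\le1/s'(1)<5.1$ and $\sup|s''|/s'(1)=1/(6\sqrt3\,s'(1))<1/2$.

For DPO-Mix-R, $\partial_xg=s'(x)/s'(d)\in[4s'(x),1.3]$, and (2) follows from the bound on $s''$.

For DPO-Mix-P\* and $|x|>1$, we have $\partial_xg=s'(x)/s'(1)\in[4s'(x),1]$. This differs from $1$ by at most $(|x|-1)/2\le|x-d|/2$. For $|x|<1$,

$$\partial_xg=1+2\sinh(x)\big(s(x)-s(d)\big),$$

which gives (2) because $s'\le1/4$ and $\sinh(1)/2<0.6$. The second term is negative only when $x$ lies between $0$ and $d$, so $\partial_xg\ge0.4$ on $(-1,1)$.

Now $w$ is the average of $\partial_xg$ over a segment $J$ of length $|u|$ with endpoint $\bar x$. The derivative is positive, and it is at least $1/6$ on $[-3,3]$ since $4s'(3)>1/6$. As $|\bar x|\le2$, the set $J\cap[-3,3]$ has length at least $\min(|u|,1)$. This proves the lower bound in (3). The bound $w|u|\le11$ follows from $|g|\le5.1$.

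It remains to show $w\le7/4$ for DPO-Mix-P\*. Outside $[-1,1]$ the derivative is at most $1$. If $J\cap[-1,1]$ has positive length, it is an interval of length at most $2$ with endpoint $[\bar x]$, and $|[\bar x]-d|\le1/5$. By (2), the derivative averages at most $1+0.6(1/5+1)<7/4$ over it. □

Put $e_t(a):=\langle\bar\delta_t(a,b)\rangle_b$, so that $\bar\delta_t(a,b)=e_t(a)-e_t(b)$. Averaging (1) over $a'$ and using the oddness of $g$ gives

$$e_{t+1}(a)=\big\langle\bar\delta_t(a,b)+g(r_{ab},r_{ab}-\bar\delta_t(a,b))\big\rangle_b.\tag{4}$$

The next lemma is the quadratic cancellation of [1], with the dependence on $R$ retained.

**Lemma 2 (Upper bound on the transient).** *For $t\ge1$, $D_t\le R/5$ and $D_t\le(R/2)^{2^t}$.*

*Proof.* Since $g(d,d)=0$, integrating (2) bounds each term of (4) in absolute value by $0.3D_t^2$. Hence $D_{t+1}\le0.6D_t^2$.

The first step is explicit. For DPO-Mix-R, $e_1(a)=-\langle f(r_{ab})\rangle_b$ with $f(d)=\sinh d-d$. For DPO-Mix-P\*, $e_1(a)=\langle f(r_{ab})\rangle_b$ with $f(d)=d-2\tanh(d/2)$. The derivatives are $\cosh d-1$ and $\tanh^2(d/2)$, and both lie in $[d^2/5,3d^2/5]$ on $[0,1]$. In either case $f$ is odd, increasing and convex on $[0,\infty)$, with

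$$d^3/15\le f(d)\le d^3/5,\qquad 0\le d\le1.\tag{5}$$

Therefore $D_1=\langle f(\max r-r(b))+f(r(b)-\min r)\rangle_b\le R^3/5$. Both claims follow by induction. □

For the lower bound, we show that the errors remain ordered by reward. This prevents cancellation among the quadratic terms.

**Lemma 3 (Lower bound for every reward vector).** *For $t\ge0$, $D_t\ge(R/2)^{2^{t+3}}$.*

*Proof.* The cases $R=0$ and $t=0$ are immediate. Since $(\log s')'(x)=-\tanh(x/2)$,

$$\psi(x,y):=y-\frac{s(x+y)-s(x)}{s'(x)}=\int_0^y\Big(1-\exp\Big(-\int_0^u\tanh\frac{x+\tau}2\,d\tau\Big)\Big)du.$$

For $x,u\ge0$, the outer integrand is nonnegative and nondecreasing in both variables. Hence, for nonnegative arguments, $\psi$ is nondecreasing in each variable and

$$\psi(x+x',y+y')\ge\psi(x,y)+\psi(x',y').\tag{6}$$

For $x\in[0,1]$ and $u\in[0,1/5]$, the integrand is at least $1-e^{-0.46xu}\ge0.4xu$. Thus

$$\psi(x,y)\ge xy^2/5,\qquad 0\le x\le1,\quad0\le y\le1/5.\tag{7}$$

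*Order is preserved.* Call $y\in\mathbb R^{\mathcal Y}$ *ordered* if $r(a)\ge r(b)$ implies $y(a)\ge y(b)$. Suppose $h,y$ are ordered. Suppose also that $F(-x,-u)=-F(x,u)$ and that $F$ is nondecreasing in each variable on $[0,\infty)^2$. Then, for every $b$,

$$a\mapsto F\big(h(a)-h(b),\,y(a)-y(b)\big)\quad\text{is ordered}.\tag{8}$$

Indeed, on $\{r(a)\ge r(b)\}$ this function is nonnegative and nondecreasing in $r(a)$. On $\{r(a)\le r(b)\}$ it is nonpositive and nondecreasing, by oddness.

For DPO-Mix-R set $(h_t,y_t):=(r,-e_t)$. For DPO-Mix-P\* set $(h_t,y_t):=(r-e_t,e_t)$. We claim that, for $t\ge1$, both vectors are ordered and

$$y_{t+1}(a)=\big\langle\psi\big(h_t(a)-h_t(b),\,y_t(a)-y_t(b)\big)\big\rangle_b.\tag{9}$$

For DPO-Mix-R, (9) is a restatement of (4). The vector $y_1(a)=\langle f(r_{ab})\rangle_b$ is ordered, and (8) with $F=\psi$ continues the induction.

For DPO-Mix-P\*, we start at $t=0$, where $h_0$ is constant and $y_0=r-\langle r\rangle$. If $h_t,y_t$ are ordered, then $h_t+y_t=r$ forces $|h_t(a)-h_t(b)|\le1$. The projection is therefore inactive, (4) becomes (9), and $y_{t+1}$ is ordered. Moreover,

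$$h_{t+1}(a)=\langle r\rangle+\big\langle\chi\big(h_t(a)-h_t(b),\,y_t(a)-y_t(b)\big)\big\rangle_b,\qquad\chi(x,y):=x+y-\psi(x,y).$$

The function $\chi$ is odd. On $[0,\infty)^2$, both $\partial_y\chi=s'(x+y)/s'(x)$ and $\partial_x\chi=\partial_y\chi+2\sinh(x)(s(x+y)-s(x))$ are positive. So $h_{t+1}$ is ordered by (8).

*Comparison with a median action.* Choose $a_0$ so that each of $\{b:r(b)\le r(a_0)\}$ and $\{b:r(b)\ge r(a_0)\}$ contains at least half of the actions. Replacing $r$ by $1-r$ only negates $\bar\delta_t$. We may therefore assume that some $a_1$ has $r_{a_1a_0}\ge R/2$.

For $t\ge1$, put $\ell_t:=y_t(a_1)-y_t(a_0)$. By Lemma 2,

$$0\le\ell_t\le D_t\le R/5,\qquad 0.3R\le h_t(a_1)-h_t(a_0)\le1.$$

Subtract (9) at $a_0$ from (9) at $a_1$. Every $b$ contributes a nonnegative amount by (8). If $r(b)\le r(a_0)$, then (6) shows that $b$ contributes at least $\psi(h_t(a_1)-h_t(a_0),\ell_t)$. By (7),

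$$\ell_{t+1}\ge0.03R\,\ell_t^2.$$

In the same way, convexity of $f$ and (5) give $\ell_1\ge f(R/2)/2\ge R^3/240$. Hence

$$D_t\ge0.03R\,\ell_t\ge(0.03R\,\ell_1)^{2^{t-1}}\ge(R^4/8000)^{2^{t-1}}\ge(R/2)^{16\cdot2^{t-1}}.\qquad\square$$

## 3 Empirical noise and the deviation process

Our only probabilistic hypothesis is the following.

**Assumption 1 (Noise moments).** *For some $p\in[2,4]$ and $\sigma\in(0,1]$, and all $t\ge0$ and $i\in I$,*

$$\mathbb E[\nu_t(i)\mid\mathcal F_t]=0,\qquad\mathbb E[|\nu_t(i)|^p\mid\mathcal F_t]\le\sigma^p.$$

The coordinates may be arbitrarily dependent, and their law may depend on the past. Corollary 1 treats the sub-Gaussian condition of [1, 2] as a special case.

Define the centered deviation and the centered noise by

$$z_t(a):=\langle\delta_t(a,b)-\bar\delta_t(a,b)\rangle_b,\qquad\zeta_t(a):=\langle\nu_t(a,b)\rangle_b.$$

Then $\langle z_t\rangle=0$ and $\delta_t(a,b)-\bar\delta_t(a,b)=z_t(a)-z_t(b)$. Give $\mathbb R^{\mathcal Y}$ the Euclidean norm $\|z\|:=\langle z^2\rangle^{1/2}$. The vector $\zeta_t$ is conditionally centered, and Jensen's inequality gives

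$$\mathbb E[|\zeta_t(a)|^p\mid\mathcal F_t]\le\sigma^p,\qquad\mathbb E[\|\zeta_t\|^p\mid\mathcal F_t]\le\sigma^p.\tag{10}$$

Let $\langle z\rangle=0$. A symmetric array $(w_{ab})$ is *admissible for $z$* if every $w_{ab}$ satisfies (3) with $u=u_{ab}:=z(a)-z(b)$. Given such an array, write

$$v(a):=\langle w_{ab}u_{ab}\rangle_b,\qquad z^+(a):=z(a)-v(a)=\langle(1-w_{ab})u_{ab}\rangle_b.\tag{11}$$

With $m:=\langle|z|\rangle$, the bounds (3) imply

$$|v(a)|\le\min\big\{11,\tfrac74(|z(a)|+m)\big\},\qquad|z^+(a)|\le|z(a)|+m.\tag{12}$$

**Lemma 4 (Deviation recursion).** *There are $\mathcal F_t$-measurable weights, admissible for $z_t$, such that*

$$z_0=0,\qquad z_{t+1}=z_t^++\zeta_t.\tag{13}$$

*These weights also satisfy*

$$|1-w_{ab}|\le\min\{1,\;0.6D_t+0.3|u_{ab}|\}.\tag{14}$$

*Proof.* If $u_{ab}=0$, take $w_{ab}=1$. This covers all pairs at $t=0$. Otherwise take the slope of Lemma 1 with $d=r_{ab}$, $\bar x=r_{ab}-\bar\delta_t(a,b)$ and $u=u_{ab}$. That lemma applies because $D_t\le1/5$ for $t\ge1$. Oddness of $g$ gives $w_{ab}=w_{ba}$.

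Subtract the noiseless recursion from (1) and average over $a'$ to obtain (13). Averaging (2) over the segment, together with $0<w_{ab}\le7/4$, gives (14). □

## 4 Moment stability at every horizon

A large error shrinks by at most a bounded amount per step. An error created $k$ steps before the horizon should therefore matter once its size is of order $k$. We encode this with a Lyapunov function whose scale $M$ grows linearly in the remaining time.

For $M\ge1$ and $x$ in any Euclidean space, define

$$\omega_M(x):=\frac{|x|^2}{M^2+|x|^2},\qquad\Phi_M(x):=|x|^2\omega_M(x),\qquad\Psi_M(x):=\frac{\Phi_M(x)}{1+|x|}.$$

All three increase with $|x|$. Multiplying $x$ by $\lambda\ge1$ multiplies $\omega_M$ by at most $\lambda^2$, and the other two by at most $\lambda^4$. Subadditivity of $u\mapsto u/(M^2+u)$ gives $\omega_M(x+y)\le2\omega_M(x)+2\omega_M(y)$. On the real line, with $\omega=\omega_M(x)$,

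$$\Phi_M'(x)=2x\,\omega(2-\omega),\qquad\Phi_M''(x)=2\omega(2-\omega)+8\omega(1-\omega)^2\in[2\omega,12\omega].\tag{15}$$

**Lemma 5 (Elementary inequalities).** *Let $M\ge1$, $p\in[2,4]$ and $\varepsilon,\tau,\gamma\in(0,1]$.*

*(a) $\Phi_M(x+y)\le\Phi_M(x)+\nabla\Phi_M(x)\cdot y+12\,\omega_M(x)|y|^2+12M^{2-p}|y|^p$.*

*(b) $\Psi_M(\langle|y|\rangle)\le16\langle\Psi_M(y(b))\rangle_b$ for $y\in\mathbb R^{\mathcal Y}$.*

*(c) $\tau^2\omega_M(x)\le\varepsilon\Psi_M(x)+4\tau^4\varepsilon^{-2}M^{-2}$.*

*(d) $M^{-2}\Phi_1(x)\le4\Psi_M(x)+2M^{-2}\Phi_M(x)$.*

*(e) $\Phi_M\le\Phi_{M+\gamma}+4\gamma\Psi_M$ and $\Phi_M\le4\Phi_{M+\gamma}$.*

*Proof.* (a) The Hessian of the radial function $\Phi_M$ has eigenvalues $\Phi_M''(|x|)$ and $\Phi_M'(|x|)/|x|$, both at most $12\omega_M(x)$. The Taylor remainder is thus at most $12|y|^2(\omega_M(x)+\omega_M(y))$. Finally, $\omega_M(y)\le\min(1,|y|^2/M^2)\le(|y|/M)^{p-2}$.

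(b) Let $\mu=\langle|y|\rangle>0$. The ratio $\Psi_M(x)/|x|$ increases with $|x|$, and $\langle|y|\mathbf 1\{|y|\ge\mu/2\}\rangle\ge\mu/2$. So $\langle\Psi_M(y(b))\rangle_b\ge\Psi_M(\mu/2)\ge\Psi_M(\mu)/16$.

(c) If $|x|\ge2\tau/\varepsilon$, then $|x|^2/(1+|x|)\ge\frac12\min(|x|^2,|x|)\ge\tau^2/\varepsilon$. Otherwise $\omega_M(x)\le4\tau^2\varepsilon^{-2}M^{-2}$.

(d) For $|x|\le M$, use $(M^2+|x|^2)(1+|x|)\le4M^2(1+|x|^2)$. For $|x|>M$, use $\Phi_1(x)\le|x|^2\le2\Phi_M(x)$.

(e) Put $M'=M+\gamma$. Then $\Phi_M-\Phi_{M'}\le2\gamma M'\Phi_M/(M'^2+|x|^2)$, and $M'(1+|x|)\le2(M'^2+|x|^2)$. The second claim follows from $M'\le2M$. □

Below, functions inside angle brackets act coordinatewise. The next lemma gives three drift estimates, and the decrease in each of the last two pays for the error term in the one before.

**Lemma 6 (Three drift estimates).** *Let $\langle z\rangle=0$ and $m=\langle|z|\rangle$, and let the weights be admissible for $z$. For $M\ge1$ and $a\in\mathcal Y$,*

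$$\Phi_M(z^+(a))\le\Phi_M(z(a))-\tfrac1{16}\Psi_M(z(a))+C\Psi_M(m),\tag{16}$$

$$\langle\Phi_M(z^+)\rangle\le\langle\Phi_M(z)\rangle-c\langle\Psi_M(z)\rangle+CM^{-2}\min(m^4,1),\tag{17}$$

$$\Phi_1(\|z^+\|)\le\Phi_1(\|z\|)-\tfrac1{192}\min(m^4,1).\tag{18}$$

*In particular, $\|z^+\|\le\|z\|$.*

*Proof.* *One coordinate.* Replacing $z$ by $-z$ if necessary, let $x:=z(a)\ge0$.

Suppose first that $x>1000m$. By Markov's inequality, a fraction at least $0.998$ of the actions have $z(b)\le x/2$. For each of them, $w_{ab}u_{ab}\ge x/(12(1+x))$. Negative contributions to $v(a)$ come only from actions with $z(b)>x$. These form a fraction at most $0.001$, and each has $w_{ab}|u_{ab}|\le\min(11,2|z(b)|)$. Their total contribution therefore has size at most $\min(11,2x)/1000\le0.013\,x/(1+x)$. Together with (12), this gives

$$\frac{x}{16(1+x)}\le v(a)\le\frac{15}8x.$$

So $|z^+(a)|\le\lambda x$ with $\lambda=1-1/(16(1+x))$. Now $\Phi_M(\lambda x)\le\lambda\Phi_M(x)$ proves (16).

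Suppose instead that $x\le1000m$. By (12), $|z^+(a)|\le1001m$ and $|v(a)|\le Cm/(1+m)$. By (15), $|\Phi_M'|\le Cm\,\omega_M(m)$ between $z(a)$ and $z^+(a)$. Hence $\Phi_M$ increases by at most $C\Psi_M(m)$. Since also $\Psi_M(x)\le C\Psi_M(m)$, (16) follows.

*The coordinate average.* If $m\le1$, average (16) and use $\Psi_M(m)\le m^4/M^2$.

Let $m>1$. Lemma 5(a) with exponent $4$ and the bound $|v|\le11$ give

$$\langle\Phi_M(z^+)\rangle\le\langle\Phi_M(z)\rangle-\langle\Phi_M'(z)v\rangle+C\langle\omega_M(z)\rangle+CM^{-2}.\tag{19}$$

At least half of any interval of length $|u|$ lies outside $(-|u|/4,|u|/4)$, and there $\Phi_M''\ge\omega_M(u)/8$. Consequently

$$u_{ab}\big(\Phi_M'(z(a))-\Phi_M'(z(b))\big)\ge\Phi_M(u_{ab})/16.$$

By symmetry of the weights and (3),

$$\langle\Phi_M'(z)v\rangle=\tfrac12\big\langle w_{ab}u_{ab}\big(\Phi_M'(z(a))-\Phi_M'(z(b))\big)\big\rangle_{a,b}\ge\frac{\langle\Psi_M(u_{ab})\rangle_{a,b}}{192}\ge\frac{\langle\Psi_M(z)\rangle}{3072}.$$

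The last step uses Lemma 5(b) and $\langle|u_{ab}|\rangle_b\ge|z(a)|$. Apply Lemma 5(c) to $\langle\omega_M(z)\rangle$ in (19), with $\tau=1$ and a sufficiently small absolute $\varepsilon$. This proves (17).

*The Euclidean norm.* With the weights held fixed, the linear map $z\mapsto v$ is symmetric. Its quadratic form at any $y$ is $\frac12\langle w_{ab}(y(a)-y(b))^2\rangle_{a,b}\in[0,\frac74\|y\|^2]$. Hence $\|v\|^2\le\frac74\langle zv\rangle$, and

$$\|z\|^2-\|z^+\|^2\ge\frac{\langle zv\rangle}4\ge\frac1{48}\Big\langle\frac{u_{ab}^2}{1+|u_{ab}|}\Big\rangle_{a,b}\ge\frac{m^2}{48(1+m)}.$$

Here we used Jensen's inequality and $\langle|u_{ab}|\rangle_{a,b}\ge m$. Since $\|z^+\|\le\|z\|$ and $m\le\|z\|$,

$$\Phi_1(\|z^+\|)\le\|z^+\|^2\,\omega_1(\|z\|)\le\Phi_1(\|z\|)-\Psi_1(m)/48.$$

Finally, $\Psi_1(m)\ge\min(m^4,1)/4$. □

**Lemma 7 (Dimension-free stability).** *Let $z_t$ be a mean-zero vector process satisfying (13) with $\mathcal F_t$-measurable admissible weights. Suppose the noise is conditionally centered and satisfies (10), with $p\in[2,4]$ and $\sigma\le1$. Then, for all $t$ and $a$,*

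$$\mathbb E\,\Phi_1(z_t(a))\le C\sigma^pS_p(t).\tag{20}$$

*Proof.* Fix $a$ and define

$$V_M(z):=\Phi_M(z(a))+B_1\langle\Phi_M(z)\rangle+B_2M^{-2}\Phi_1(\|z\|),\qquad U_M(z):=\Psi_M(z(a))+\langle\Psi_M(z)\rangle.$$

Lemma 5(b) gives $\Psi_M(m)\le16\langle\Psi_M(z)\rangle$. By Lemma 6, we can therefore choose an absolute $B_1\ge1$, and then an absolute $B_2\ge1$, such that

$$V_M(z^+)\le V_M(z)-U_M(z)/16.\tag{21}$$

Put $\Gamma:=U_M(z)+M^{-2}V_M(z)$. Convexity of $u\mapsto u^2/(1+u)$ and Lemma 5(d) give

$$M^{-2}\Phi_1(\|z\|)\le M^{-2}\langle\Phi_1(z)\rangle\le4\Gamma.\tag{22}$$

*Adding the noise.* Condition on $\mathcal F_j$ and write $z=z_j$. Apply Lemma 5(a) to the three terms of $V_M(z^++\zeta_j)$, using the space $(\mathbb R^{\mathcal Y},\|\cdot\|)$ for the last one. The linear terms have mean zero. By (10) and $M^{-2}\le M^{2-p}$,

$$\mathbb E[V_M(z_{j+1})\mid\mathcal F_j]\le V_M(z^+)+C\sigma^2Q+C\sigma^pM^{2-p},$$

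where $Q:=\omega_M(z^+(a))+\langle\omega_M(z^+)\rangle+M^{-2}\omega_1(\|z^+\|)$. By (12) and $\|z^+\|\le\|z\|$,

$$Q\le2\omega_M(z(a))+2\langle\omega_M(z)\rangle+4\omega_M(m)+M^{-2}\omega_1(\|z\|).$$

Apply Lemma 5(c) with $\tau=\sigma$ to each term. Using Lemma 5(b), $\Psi_1\le\Phi_1$ and (22), we obtain $\sigma^2Q\le C\varepsilon\Gamma+C\varepsilon^{-2}\sigma^4M^{-2}$. Since $\sigma^4M^{-2}\le\sigma^pM^{2-p}$, (21) now yields

$$\mathbb E[V_M(z_{j+1})\mid\mathcal F_j]\le V_M(z)-U_M(z)/16+C\varepsilon\Gamma+C\varepsilon^{-2}\sigma^pM^{2-p}.\tag{23}$$

*Moving the scale.* Lemma 5(e), (22) and $M^{-2}-(M+\gamma)^{-2}\le2\gamma M^{-2}$ give

$$V_M(z)\le V_{M+\gamma}(z)+C\gamma\Gamma,\qquad V_M(z)\le4V_{M+\gamma}(z).\tag{24}$$

Fix absolute $\varepsilon,\gamma\in(0,1]$ so small that the coefficients of $\Gamma$ in (23) and (24) sum to at most $1/16$. The term $-U_M/16$ then absorbs the other multiples of $U_M$, leaving

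$$\mathbb E[V_M(z_{j+1})\mid\mathcal F_j]\le(1+M^{-2})V_{M+\gamma}(z_j)+C\sigma^pM^{2-p}.\tag{25}$$

*Iterating backwards.* Apply (25) with $M=M_k:=1+\gamma k$ and $j=t-k-1$, for $k=0,\dots,t-1$. Since $M_k\ge\gamma(k+1)$, the product $\prod_{k\ge0}(1+M_k^{-2})$ is at most an absolute constant. Also $V_{M_t}(z_0)=0$. Therefore

$$\mathbb E\,\Phi_1(z_t(a))\le\mathbb E\,V_1(z_t)\le C\sigma^p\sum_{k=0}^{t-1}M_k^{2-p}\le C\gamma^{-2}\sigma^pS_p(t).\qquad\square$$

## 5 The remainder above the noise floor

Define the $\mathcal F_t$-measurable remainder

$$\rho_t(i):=\delta_{t+1}(i)-\bar\delta_{t+1}(i)-\nu_t(i).$$

By (13), $\rho_t(a,a')=z_t^+(a)-z_t^+(a')$.

**Lemma 8 (Remainder bound).** *Under Assumption 1, for all $t\ge0$ and $i\in I$,*

$$\|\delta_t(i)-\bar\delta_t(i)\|_{L^2}\le2\sigma+C\sqrt{\sigma^pS_p(t)},\tag{26}$$

$$\|\rho_t(i)\|_{L^2}\le2\sigma D_t+C\sqrt{\sigma^pS_p(t)}.\tag{27}$$

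*Proof.* Let $Z_t$ be the maximum over $i$ of the left side of (26). By (14),

$$|(1-w_{ab})u_{ab}|\le0.6D_t|u_{ab}|+\min(|u_{ab}|,u_{ab}^2).$$

The square of the last term is at most $2\Phi_1(u_{ab})\le32(\Phi_1(z_t(a))+\Phi_1(z_t(b)))$. Hence (11), Minkowski's inequality and Lemma 7 give

$$\|\rho_t(i)\|_{L^2}\le1.2D_tZ_t+\Lambda_t,\qquad\Lambda_t:=C\sqrt{\sigma^pS_p(t)}.\tag{28}$$

We have $Z_0=0$, and $1.2D_t\le1/4$ for $t\ge1$. Thus $Z_{t+1}\le\sigma+Z_t/4+\Lambda_t$. As $\Lambda_t$ is nondecreasing, induction gives $Z_t\le\frac43(\sigma+\Lambda_t)$. This proves (26), and substitution in (28) proves (27). □

The last term of (27) cannot be improved. The construction below adapts [3, Section 3, Example 2].

**Lemma 9 (Matching noise).** *Let $p\in[2,4]$, $\sigma\in(0,1]$ and $t\ge0$. For two actions with equal rewards, there is an independent noise sequence satisfying Assumption 1 such that*

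$$\mathbb E\,\rho_t(1,2)^2\ge c\sigma^pS_p(t),\qquad\mathbb E\,\delta_{t+1}(1,2)^2\ge\sigma^2+c\sigma^pS_p(t).$$

*Proof.* Here $\bar\delta\equiv0$. Write $X_j:=\delta_j(1,2)$ and $\nu_j:=\nu_j(1,2)$. Then (1) reads

$$X_{j+1}=X_j-g(0,X_j)+\nu_j,\qquad X_0=0,$$

with $g(0,0)=0$ and $|g(0,\cdot)|\le3$.

Take the $\nu_j$ independent and symmetric. For $k=1,\dots,t$, let $|\nu_{t-k}|$ equal $8k$ with probability $\alpha_k:=(\sigma/(8k))^p$, and $0$ otherwise. For $j\ge t$, let $|\nu_j|=\sigma$. Assumption 1 holds, and $\sum_k\alpha_k\le\sum_k(8k)^{-2}<1/2$.

Consider the event that $\nu_{t-k}$ is the only nonzero term among $\nu_0,\dots,\nu_{t-1}$. It has probability at least $\alpha_k/2$. On it, $|X_{t-k+1}|=8k$, and the next $k$ drift terms remove at most $3k$. So $|\rho_t(1,2)|\ge5k$. These events are disjoint, and therefore

$$\mathbb E\,\rho_t(1,2)^2\ge\frac{25}2\sum_{k=1}^tk^2\alpha_k\ge\frac{25}{2\cdot8^4}\,\sigma^pS_p(t).$$

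Adding the independent term $\nu_t$ gives the second claim. □

## 6 Main theorem

Let $T$ be the least integer $t\ge1$ with $(R/2)^{2^t}\le\sigma$. For $R>0$ and $\sigma<1$,

$$T=\max\Big\{1,\Big\lceil\log_2\frac{\log(1/\sigma)}{\log(2/R)}\Big\rceil\Big\}.$$

If $\sigma\le1/4$, then $T\le\lceil\log_2\log_2(1/\sigma)\rceil$ for every reward vector.

**Theorem 1 (Sharp transient and noise floor).** *Run empirical DPO-Mix-R or DPO-Mix-P\* as in Section 1, with any number of actions and any rewards in $[0,1]$, under Assumption 1. There are absolute constants $C,\sigma_0>0$ with the following properties.*

*(i) For every $H\ge T+1$ and every $i\in I$,*

$$0\le\mathbb E\,\delta_H(i)^2-\mathbb E\,\nu_{H-1}(i)^2\le C\sigma^p\sum_{k=1}^Hk^{2-p}.\tag{29}$$

*(ii) If $\sigma\le\sigma_0$, then for every $0\le H\le T-5$,*

$$\max_{i\in I}\sqrt{\mathbb E\,\delta_H(i)^2}\ge\tfrac12\sqrt\sigma.\tag{30}$$

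*Proof.* (i) Lemma 2 gives $D_{H-1}\le\sigma$ and $D_H\le\sigma^2$. By (27) and $\sigma^4\le\sigma^pS_p(H)$,

$$\|\bar\delta_H(i)+\rho_{H-1}(i)\|_{L^2}\le3\sigma^2+C\sqrt{\sigma^pS_p(H)}\le C\sqrt{\sigma^pS_p(H)}.$$

This variable is $\mathcal F_{H-1}$-measurable, hence orthogonal to $\nu_{H-1}(i)$. Their sum is $\delta_H(i)$, which proves (29).

(ii) We may assume $T\ge5$. Minimality of $T$ gives $(R/2)^{2^{T-1}}>\sigma$. By Lemma 3,

$$D_H\ge(R/2)^{2^{T-2}}>\sqrt\sigma.$$

For a pair attaining $D_H$, (26) and $S_p(H)\le T$ yield $\|\delta_H(i)\|_{L^2}\ge\sqrt\sigma-C\sigma\sqrt T$. Since $T\le\lceil\log_2\log_2(1/\sigma)\rceil$, this is at least $\sqrt\sigma/2$ once $\sigma$ is below an absolute constant. □

We first specialize to the noise model of [1, 2].

**Corollary 1 (Sub-Gaussian noise).** *Suppose $\mathbb E[e^{\lambda\xi_t(a)}\mid\mathcal F_t]\le e^{\lambda^2\sigma^2/2}$ for all $\lambda,t,a$, with $0<\sigma\le1/4$. For either mixed sampler, every $A$ and every $i\in I$,*

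$$\sqrt{\mathbb E\,\delta_H(i)^2}\le2\sigma+C\sigma^3\qquad\text{for all }H\ge\lceil\log_2\log_2(1/\sigma)\rceil+1.$$

*The constant $2$ cannot be reduced.*

*Proof.* The $\xi_t(a)$ are conditionally centered, with second moment at most $\sigma^2$ and fourth moment at most $16\sigma^4$. So $\mathbb E\,\nu_t(i)^2\le4\sigma^2$, and Assumption 1 holds with $p=4$ and scale $4\sigma$. Enlarging the scale cannot increase $T$. Since $S_4(H)<2$, (29) gives $\mathbb E\,\delta_H(i)^2\le4\sigma^2+C\sigma^4$.

For sharpness, let $\xi_t(a)=-\xi_t(a')$ be a fresh $N(0,\sigma^2)$ variable. The left inequality in (29) gives $\mathbb E\,\delta_H(a,a')^2\ge4\sigma^2$. □

For a fixed mixed sampler, let $\mathcal E_p(H,\sigma)$ be the supremum of $\mathbb E\,\delta_H(i)^2$ over action sets, rewards, pairs and noise processes satisfying Assumption 1.

**Corollary 2 (Moment thresholds).** *For $p\in[2,4]$, $\sigma\in(0,1]$ and $H\ge1$,*

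$$c\big(2^{-2^{H+4}}+\sigma^2+\sigma^pS_p(H)\big)\le\mathcal E_p(H,\sigma)\le C\big(2^{-2^{H+1}}+\sigma^2+\sigma^pS_p(H)\big).\tag{31}$$

*For fixed $p$ and $\sigma\to0$, with $H_0:=\lceil\log_2\log_2(1/\sigma)\rceil$, it follows that:*

- *If $p=2$, then $\inf_H\mathcal E_2(H,\sigma)\asymp\sigma^2\log\log(1/\sigma)$.*
- *If $2<p<3$ and $H\ge H_0$, then $\mathcal E_p=O(\sigma^2)$ exactly when $H=O(\sigma^{-(p-2)/(3-p)})$.*
- *If $p=3$ and $H\ge H_0$, then $\mathcal E_3=O(\sigma^2)$ exactly when $\log H=O(1/\sigma)$.*
- *If $3<p\le4$, then $\mathcal E_p=O(\sigma^2)$ uniformly over $H\ge H_0$.*

*Proof.* The upper bound follows from Lemma 2 and (26). For the lower bound, zero noise and $R=1$ give $\mathcal E_p\ge2^{-2^{H+4}}$ by Lemma 3. Lemma 9 gives $\mathcal E_p\ge\sigma^2+c\sigma^pS_p(H-1)$. Together with $\sigma^pS_p(H)\le\sigma^pS_p(H-1)+\sigma^2$, these prove (31).

For $p=2$ we have $S_2(H)=H$. Taking $H=H_0$ gives the stated upper bound, and every $H\ge H_0/2$ satisfies the matching lower bound. For $H<H_0/2$, the first term on the left of (31) is at least $\exp(-C\sqrt{\log(1/\sigma)})$, which exceeds $\sigma^2H_0$ for small $\sigma$.

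For $H\ge H_0$, (31) reduces to $\mathcal E_p\asymp\sigma^2+\sigma^pS_p(H)$. The remaining cases follow because $S_p(H)$ has order $H^{3-p}$, $1+\log H$ and $1$, respectively. □

Lemma 7 does not use quadratic cancellation. It therefore also shows that the separation between mixed and uniform sampling survives noise.

**Corollary 3 (Uniform sampling).** *Run DPO-Unif with $\eta=1/(\beta^2A)$ under Assumption 1 with $p=4$. Then $\|\delta_H(i)\|_{L^2}\le0.588^H+C\sigma$ for all $H$ and $i$. For two actions with rewards $(1,0)$,*

$$\|\delta_H(1,2)\|_{L^2}\ge15^{-H}-C\sigma.$$

*Thus reaching RMS error $O(\sigma)$ takes $\Theta(\log(1/\sigma))$ steps in the worst case.*

*Proof.* By [1, Theorem 1], noiseless DPO-Unif in the setting of Section 1 satisfies $D_t\le0.588^t$. Its implicit reward gaps therefore satisfy $|\bar x|\le2$. Here $\partial_xg=4s'(x)\le1$ and $|g|\le4$, so the argument of Lemma 1 gives (3). Consequently (13) holds with admissible weights, and Lemma 7 gives $\mathbb E\,\Phi_1(z_t(a))\le C\sigma^4$.

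Splitting at $|x|=\sigma$ shows that $x^2\le\sigma^2+2\Phi_1(x)/\sigma^2$. Hence $\|\delta_t(i)-\bar\delta_t(i)\|_{L^2}\le C\sigma$ for all $t$, which proves the upper bound.

For rewards $(1,0)$, put $X_t:=\bar\delta_t(1,2)$. Then $X_0=1$, and (1) becomes

$$X_{t+1}=\int_{1-X_t}^1\tanh^2(y/2)\,dy.$$

On $[0,1]$ the integrand is increasing and at most $1$, and its average is at least $1/15$ by (5). So $X_t/15\le X_{t+1}\le X_t$, and $X_H\ge15^{-H}$. □
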